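# The Thouless Relation for Lattice Waves among Resonators at Arbitrary Disorder Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar wave on $\mathbb Z^d$ coupled at each site to finitely many resonances. The site parameters, which include a dielectric constant, are independent from site to site and satisfy a Wegner-type regularity condition. Nothing is assumed to be small. Freezing the response of the sites at an energy $E$ gives an ordinary Anderson model. On any part of the spectrum free of eigenvalues, we prove that the Green function near $E$ is asymptotically that of the frozen model, with frequency differences multiplied by a ratio $\rho/\rho_0$ of mean level densities. The convergence is in mean square over position, disorder and energy. We deduce that the resonant medium is diffusive if and only if the frozen models are, and that then $\rho D=\rho_0D_0$ exactly. This covers electrons and classical waves. Under a nondegeneracy condition, localized states destroy the rescaling. Diffusion in the Anderson model itself is not proved here.

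## I. Introduction and Motivation

A wave that meets a resonant scatterer is deflected, and it is also held back for some time. The first effect is visible at a single frequency. The second shows only when different frequencies are compared, as they are in any measurement of a diffusion constant.

Van Albada, van Tiggelen, Lagendijk and Tip [1] found that this delay can slow the diffusion of light by an order of magnitude. The effect was explained with the Bethe–Salpeter equation and Ward identities [1,2], and at high concentration with an effective medium [3]. Elattari, Kagalovsky and Weidenmüller [4,5] proposed a general principle behind these calculations. The conductivity is a static quantity, so by the Thouless relation the diffusion constant must be inversely proportional to the mean level density, with the resonances counted. They concluded that resonances merely rescale frequency differences, and that light and electrons behave alike. Their derivation uses a saddle-point approximation, with infinitely many orbitals per slice or with weak disorder.

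Rigorous work on transport has mostly concerned limits of vanishing disorder, for electrons [6,7] and for lattice waves [8]. At fixed weak disorder, absolutely continuous spectrum has recently been reported for the Anderson model [9]. Gao [10] has proposed a proof of diffusion and of the Einstein relation for the same model. In both works the potential is independent of energy. We know of no proof of the principle of Refs. [4,5] at fixed disorder.

We prove this principle for a lattice model, at every strength of the disorder and every concentration of resonances. The mechanism is simple. At energy $E$ the site $x$ acts as a potential $-f_x(E)$. A small change $\omega$ of the energy changes this potential by $-\omega f_x'(E)$, where $f'_x(E)$ is a random dwell factor. An extended wave meets so many sites during the time $1/\omega$ that only an average of these factors matters. Equipartition identifies the average as a ratio of level densities. For random walks with waiting times the corresponding argument is classical [11]. For waves, we must prove equipartition without a Markov property, and must show that the averaging preserves phases.

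We use spectral averaging and the Simon–Wolff criterion [12], and the trace per unit volume [13]. The singular part of Lemma 2 follows an idea of Jakšić and Last [14]. A zero–one law for spectral properties appears in Ref. [15]. The equipartition statement needed in Sec. IV is an infinite-volume form of quantum ergodicity; compare Ref. [16].

Section II contains the model and the two theorems. Section III treats the variation of a single site, and Sec. IV the infinite sample. The theorems are proved in Secs. V and VI, and Sec. VII gives examples. Section VIII contains the conclusions.

## II. The model

Let $H_0$ be a self-adjoint, translation-invariant operator of finite range on $\ell^2(\mathbb Z^d)$. The sites carry independent, identically distributed data $w_x=(\epsilon_x,V_x,H^{\rm res}_x,v_x)$. Here $\epsilon_x\in[\epsilon_-,\epsilon_+]\subset(0,\infty)$, the potential $V_x$ is real, $H_x^{\rm res}$ is a Hermitian $m\times m$ matrix, and $v_x\in\mathbb C^m$ is uniformly bounded. The components of $w_x$ may be dependent, and $m=0$ is allowed. On $\ell^2(\mathbb Z^d;\mathbb C^{1+m})$ we define

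$$
\mathbf H=\bigoplus_x\begin{pmatrix}V_x/\epsilon_x& v_x^*/\sqrt{\epsilon_x}\\ v_x/\sqrt{\epsilon_x}&H_x^{\rm res}\end{pmatrix}+JH_0J^*. \tag{1}
$$

The map $J$ sends $\delta_x$ to $\phi_x$, the vector $\epsilon_x^{-1/2}(1,0,\dots,0)$ at site $x$. We write $P=JJ^*$ and $R(z)=(\mathbf H-z)^{-1}$.

Electrons correspond to $\epsilon_x=1$ and the evolution $e^{-it\mathbf H}$. Classical waves obey $\ddot\Psi=-\mathbf H\Psi$ and evolve by $e^{-it\sqrt{\mathbf H}}$. For $m=0$, $V=0$ and $H_0=-\Delta$, this is the equation $\epsilon_x\ddot u_x=(\Delta u)_x$ for $u=J^*\Psi$.

The response of a site is

$$
f_x(z)=\epsilon_xz-V_x+v_x^*(H_x^{\rm res}-z)^{-1}v_x .
$$

Put $(L(z)u)_x=\big(\sqrt{\epsilon_x},\,-(H^{\rm res}_x-z)^{-1}v_x\big)u_x$. Direct substitution gives

$$
(\mathbf H-z)L(z)=J(H_0-f(z)),\qquad J^*L(z)=1. \tag{2}
$$

Hence the Green function of the field is

$$
G(z):=J^*R(z)J=(H_0-f(z))^{-1}.
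$$

We have $\|(L(z)u)_x\|^2=\tau_x(z)|u_x|^2$, where $\tau_x(z)=\operatorname{Im}f_x(z)/\operatorname{Im}z\ge\epsilon_-$. For real $E$ this becomes $\tau_x(E)=f_x'(E)$.

The **frozen model** at energy $E$ is the Anderson Hamiltonian

$$
K_E=H_0-f(E),\qquad \mathcal G_E(\zeta)=(K_E-\zeta)^{-1}.
$$

It is almost surely defined for all but countably many $E$. It has the same stationary scattering at energy $E$ as $\mathbf H$, but no delay.

We fix a bounded open interval $\mathcal I$ and make two assumptions.

**(W)** There are $C,\eta_0>0$ such that $\mathbb E\operatorname{Im}[-1/(f_0(z)+s)]\le C$ whenever $\operatorname{Re}z\in\mathcal I$, $0<\operatorname{Im}z\le\eta_0$ and $\operatorname{Im}s\ge0$.

**(N)** Almost surely, no eigenvector of $H^{\rm res}_0$ with eigenvalue in $\mathcal I$ is orthogonal to $v_0$.

Assumption (N) only discards modes that the field cannot excite. Assumption (W) holds if $V_0$ has a bounded conditional density given the other components of $w_0$. It also holds if $f_0=\sigma r+r_1$, where $r,r_1$ are deterministic Herglotz functions, $|\operatorname{Re}r|$ is bounded below near $\overline{\mathcal I}$, and $\sigma$ has a bounded density with compact support in $(0,\infty)$. In both cases the integrand is bounded by a multiple of a Lorentzian in the random parameter. By Fatou's lemma, (W) implies that $f_0(E)$ has a bounded density for almost every $E\in\mathcal I$.

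A superscript $(0)$ denotes deletion of the origin, and $q$ is $H_0\delta_0$ with its entry at the origin removed. Schur's formula reads

$$
G_{00}(z)=\frac{-1}{f_0(z)+s(z)},\qquad s(z)=-(H_0)_{00}+\langle q,G^{(0)}(z)q\rangle. \tag{3}
$$

Likewise $\mathcal G_E(\zeta)_{00}=-1/(f_0(E)+\zeta+s_E(\zeta))$. The functions $s$ and $s_E$ do not depend on $w_0$.

Let $\mathbb E_0$ denote the average over $w_0$ alone, and let $\mu$ be the spectral measure of $\phi_0$. By (W), $\mathbb E_0\operatorname{Im}G_{00}$ and $\mathbb E_0\operatorname{Im}\mathcal G_E(\zeta)_{00}$ are bounded. In particular $\mathbb E_0\mu$ has a bounded density on $\mathcal I$.

By (N), the vectors $\phi_x$ are jointly cyclic for the range of $1_{\mathcal I}(\mathbf H)$. Indeed, a solution whose field vanishes at all times consists of free resonator modes orthogonal to $v_x$. The density of states therefore has the same null sets in $\mathcal I$ as $\mathbb E\mu$, and we can define

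$$
\rho(E)\,dE=\mathbb E\operatorname{tr}[1_{dE}(\mathbf H)]_{00},\qquad \rho_0(E)\,dE=\mathbb E\mu(dE),\qquad \theta=\rho/\rho_0 .
$$

Thus $\rho$ counts all states and $\rho_0$ counts their weight in the field. Almost everywhere on $\{\rho>0\}$ we have $\epsilon_-\le\theta<\infty$.

Throughout, $I$ is a Borel subset of a compact subinterval of $\mathcal I$.

**Theorem 1 (rescaling of the frequency).** *Assume (W), (N) and $\rho>0$ on $I$.*

*(a) If almost surely $\mathbf H$ has no eigenvalue in $I$, then for every complex $a$ with $\operatorname{Im}a>0$,*

$$
\lim_{\eta\downarrow0}\ \eta\int_I\mathbb E\,\big\|G(E+\eta a)\delta_0-\mathcal G_E(\eta a\,\theta(E))\delta_0\big\|^2\,dE=0. \tag{4}
$$

*(b) Suppose that $V_0$ is independent of the other components of $w_0$ and has a continuous, strictly positive density. Suppose also that $f_0'(E)$ is not deterministic for almost every $E\in I$. If (4) holds for $a=i$ with some positive measurable function in place of $\theta$, then almost surely $\mathbf H$ has no eigenvalue in $I$.*

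Each of the two vectors in (4) has mean square norm of order $1/\eta$. The relative error therefore vanishes, phases included. The two fields belong to the same sample and can be compared at finitely many values of $a$ simultaneously.

To describe diffusion, put

$$
\Phi_E(\eta,k)=\frac\eta\pi\sum_xe^{ik\cdot x}\,\mathbb E|\mathcal G_E(i\eta)_{x0}|^2 .
$$

Below, $D_0(E)$ and $D(E)$ are measurable, positive definite $d\times d$ matrices. We consider two properties.

**(F) The frozen models diffuse.** There is a function $\nu>0$ on $I$ such that, for all $k\in\mathbb R^d$ and Borel $U\subset I$,

$$
\lim_{\eta\downarrow0}\int_U\Phi_E(\eta,\sqrt\eta\,k)\,dE=\int_U\frac{\nu(E)\,dE}{1+\frac12k\cdot D_0(E)k}.
$$

This is the usual diffusion pole, and $\nu(E)$ is the level density of $K_E$ at zero.

**(R) The resonant medium diffuses.** We have $\rho>0$ almost everywhere on $I$. Moreover, for all $k$ and $U$ and every fixed vector $\varphi$ supported at the origin, with spectral measure $\mu_\varphi$,

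$$
\lim_{t\to\infty}\mathbb E\sum_xe^{ik\cdot x/\sqrt t}\,\big\|(e^{-it\mathbf H}1_U(\mathbf H)\varphi)_x\big\|^2=\int_Ue^{-k\cdot D(E)k}\,\mathbb E\mu_\varphi(dE).
$$

No time average is taken in (R).

**Theorem 2 (Thouless relation).** *Assume (W) and (N). Then (F) holds for some $\nu,D_0$ if and only if (R) holds for some $D$. In that case $\nu=\rho_0$ and*

$$
\rho(E)D(E)=\rho_0(E)D_0(E) \tag{5}
$$

*almost everywhere on $I$. If $\mathbf H\ge0$ and $\mathcal I\subset(0,\infty)$, then (R) is also equivalent to the same statement for $e^{-it\sqrt{\mathbf H}}$, with $D(E)$ replaced by $D(E)/(2\sqrt E)$.*

Theorem 2 makes no assumption on the spectral type.

## III. One site with resonances

We begin with the case in which the rescaling fails.

**Lemma 1.** *Suppose that $\mathbf H$ has an eigenvalue in $I$ with positive probability. Then*

$$
\liminf_{\eta\downarrow0}\ \eta\int_I\mathbb E|\mathcal G_E(i\eta)_{00}|^2dE>0. \tag{6}
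$$

*Under the hypotheses on $V_0$ and $f_0'$ in Theorem 1(b), we also have, for every measurable $\vartheta>0$,*

$$
\liminf_{\eta\downarrow0}\ \eta\int_I\mathbb E|G_{00}(E+i\eta)-\mathcal G_E(i\eta\vartheta(E))_{00}|^2dE>0. \tag{7}
$$

*Proof.* Up to a constant, $s$ is the Borel transform of a finite measure $\varsigma$. Put $b(E)=\int(t-E)^{-2}d\varsigma(t)$. On $\{b\le M\}$ the boundary value $s(E)$ is real, and it is $M$-Lipschitz by the Schwarz inequality. There we also have

$$
s(E+i\eta)=s(E)+i\eta b(E)+o(\eta).
$$

Let $b(E)<\infty$, with $E$ not a resonance energy of any site. Since $\epsilon_-\|G^{(0)}(E+i\eta)q\|^2\le\operatorname{Im}s/\eta\le b(E)$, these vectors have a weak limit point $u$. It satisfies $K_E^{(0)}u=q$ and $\|u\|^2\le b(E)/\epsilon_-$. Consequently

$$
s_E(i\eta)-s(E)=i\eta\,\langle u,K_E^{(0)}(K_E^{(0)}-i\eta)^{-1}u\rangle . \tag{8}
$$

The inner product is bounded by $b(E)/\epsilon_-$. As $\eta\downarrow0$ it tends to a number $\beta\ge0$ independent of $w_0$.

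By joint cyclicity and translation invariance, $\mu$ has an atom $E_*\in I$ with positive probability. Equation (3) gives

$$
\mu(\{E_*\})\le\liminf_{\eta\downarrow0}\frac{\eta}{\operatorname{Im}(f_0+s)(E_*+i\eta)}.
$$

Hence $b(E_*)<\infty$ and $f_0$ is regular at $E_*$. Also $f_0(E_*)+s(E_*)=0$, because $G_{00}$ diverges there.

The sets $U_M=I\cap\{b\le M\}$ do not depend on $w_0$, and $\mathbb E_0\mu$ is absolutely continuous. Thus, almost surely, $E_*$ is a Lebesgue density point of some $U_M$. For $E\in U_M$ with $|E-E_*|\le\eta$, the Lipschitz bound and (8) give $|\mathcal G_E(i\eta)_{00}|\ge c/\eta$, with $c>0$ depending on the sample. These $E$ have measure at least $\eta$ when $\eta$ is small. Fatou's lemma gives (6).

The same argument shows that $b(E)<\infty$ on a set of positive measure in energy and disorder. On this set put $t=f_0(E)+s(E)$. The two denominators in (7) are

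$$
t+i\eta(f_0'(E)+b)+o(\eta)\qquad\text{and}\qquad t+i\eta\vartheta(1+\beta)+o(\eta).
$$

Only $t$ depends on $V_0$, and it has a continuous positive conditional density. We substitute $t=\eta t'$ and apply Fatou's lemma. The conditional contribution to (7) is then strictly positive unless $f_0'(E)+b=\vartheta(1+\beta)$. Since $b$ and $\beta$ do not depend on $w_0$, this equality fails with positive probability. ∎

For extended states we use the von Neumann algebra $\mathcal M$ of uniformly bounded, translation-covariant random operators. It carries the finite trace $\mathcal T(A)=\mathbb E\operatorname{tr}A_{00}$ and the norm $\|A\|_2=\mathcal T(A^*A)^{1/2}$ [13].

We call $B\in\mathcal M$ *local* if it has finite range and its $x$-th column depends only on the data within a fixed distance of $x$. Truncation and conditional expectation show that local operators are dense in $\|\cdot\|_2$. The projection on the sites of a set $\Lambda$ is written $\chi_\Lambda$.

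Put $\Psi(z)=R(z)\phi_0$. Away from the origin,

$$
\Psi(z)=-G_{00}(z)\psi(z),\qquad \psi(z)=R^{(0)}(z)Jq, \tag{9}
$$

and $\psi$ does not depend on $w_0$. Cyclicity of the trace and the identity $\frac\eta\pi\int RR^*dE=1$ give

$$
\frac\eta\pi\int_{\mathbb R}\mathbb E\|A\Psi(E\pm i\eta)\|^2dE\le\|A\|_2^2/\epsilon_-,\qquad A\in\mathcal M. \tag{10}
$$

For bounded Borel $g$ vanishing outside $I$, we also have

$$
\lim_{\eta\downarrow0}\ \eta\int_{\mathbb R}\mathbb E\|(g(\mathbf H)-g(E))\Psi(E+i\eta)\|^2dE=0. \tag{11}
$$

Indeed, the Poisson integral of $|g-g(E')|^2$ at $E'+i\eta$ tends to zero at all Lebesgue points $E'$ of $g$, hence $\mathbb E\mu$-almost everywhere.

**From here to the end of Sec. V we assume that $\rho>0$ on $I$ and that almost surely $\mathbf H$ has no eigenvalue in $I$.**

**Lemma 2.** *Let $\Pi\in\mathcal M$ be a projection that commutes with $\mathbf H$ and satisfies $\Pi\le1_I(\mathbf H)$. Then the spectral measures of $\Pi\phi_0$ and $(1-\Pi)\phi_0$ are almost surely mutually singular.*

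*Proof.* Let $\mathcal C$ be the cyclic subspace of $\phi_0$, and let $\xi$ be the component of $\Pi\phi_0$ orthogonal to it. It suffices to prove $\xi=0$. For then $\Pi$ acts on $\mathcal C\cong L^2(\mu)$ as multiplication by an indicator function.

On the lattice without the origin, let $Q$ project on the orthogonal complement of the cyclic subspace of $Jq$ for $\mathbf H^{(0)}$. This projection does not depend on $w_0$. Its range reduces $\mathbf H$ and is orthogonal to $\mathcal C$, and $\mathbf H=\mathbf H^{(0)}$ there.

The solution $\xi_t=e^{-it\mathbf H}\xi$ has zero field at the origin for all $t$. Its resonator component at the origin thus has constant norm, and so vanishes by Wiener's theorem. The field equation at the origin now gives $\langle Jq,\xi_t\rangle=0$, and the remaining equations give $\xi_t=e^{-it\mathbf H^{(0)}}\xi$. Therefore $\xi=Q\Pi\phi_0$.

The spectral measure of $\xi$ is at most $\mu|_I$. The singular spectrum of $\mathbf H^{(0)}$ is carried by a Lebesgue null set independent of $w_0$. Since $\mathbb E_0\mu$ is absolutely continuous on $\mathcal I$, the vector $\xi$ almost surely lies in the absolutely continuous subspace of $\mathbf H^{(0)}$. We write $\xi(E)$ for its fibers in a direct integral over Lebesgue measure.

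Now resample $w_0$ and mark the new quantities with a tilde. By (9), $\tilde\Psi=c\Psi$ away from the origin, where $c(z)=(f_0+s)/(\tilde f_0+s)$. Given a local $B$, choose a finite $\Lambda\ni0$ with $\tilde B\chi_{\Lambda^c}=B\chi_{\Lambda^c}$. Then

$$
R^{(0)}(z)(\tilde\xi-c\xi)=Q(\tilde\Pi-\tilde B)\tilde\Psi-cQ(\Pi-B)\Psi+Q(\tilde B\chi_\Lambda\tilde\Psi-cB\chi_\Lambda\Psi).
$$

Take $z=E\pm i\eta$. For almost every $E$, the limits $c_\pm=c(E\pm i0)$ are finite and the last term stays bounded. The squared norm of the left side, multiplied by $\eta/\pi$, tends to $\|\tilde\xi(E)-c_\pm\xi(E)\|^2$. Fatou's lemma and (10) yield

$$
\mathbb E\int\frac{\|\tilde\xi(E)-c_\pm\xi(E)\|^2}{1+|c_\pm|^2}\,dE\le\frac2{\epsilon_-}\|\Pi-B\|_2^2 .
$$

The right side can be made arbitrarily small. Hence $(c_+-c_-)\xi(E)=0$ almost everywhere.

We have $c_-=\overline{c_+}$, and $f_0(E)\ne\tilde f_0(E)$ almost surely. So $c_+\neq c_-$ wherever $\operatorname{Im}s(E+i0)>0$. Where $\operatorname{Im}s(E+i0)=0$, the density of $\mu$ vanishes almost everywhere by (3), and so does $\xi(E)$. ∎

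## IV. Equipartition in the infinite sample

For $A\in\mathcal M$ put $A(t)=e^{it\mathbf H}Ae^{-it\mathbf H}$ and $A_T=T^{-1}\int_0^TA(t)\,dt$. By the mean ergodic theorem, $A_T$ converges in $\|\cdot\|_2$ as $T\to\pm\infty$. The common limit $\bar A\in\mathcal M$ commutes with $\mathbf H$.

**Proposition 3.** *For every $A\in\mathcal M$ we have $\bar A\,1_I(\mathbf H)=\alpha(\mathbf H)1_I(\mathbf H)$, where $\alpha(E)\rho(E)\,dE=\mathcal T(A1_{dE}(\mathbf H))$. In particular,*

$$
\bar P\,1_I(\mathbf H)=(1_I/\theta)(\mathbf H). \tag{12}
$$

*Proof.* It suffices to show that every projection $\Pi_1$ as in Lemma 2 equals $1_U(\mathbf H)$ for a deterministic $U\subset I$. The spectral theorem then shows that $\bar A1_I(\mathbf H)$ is a function of $\mathbf H$, and taking traces identifies the function.

Put $\Pi_2=1_I(\mathbf H)-\Pi_1$. Let $\mu_j$ be the spectral measure of $\Pi_j\phi_0$, and let $n_j$ be the density of $\mathbb E_0\mu_j$. We shall prove that $\mathbb En_1(E)\,\mathbb En_2(E)=0$ almost everywhere.

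*Step 1: the far field selects one projection.* Let $B$ be local, and put $B_1=B$, $B_2=1-B$. Take a finite $\Lambda\ni0$ such that $B\chi_{\Lambda^c}$ does not depend on $w_0$. At $z=E+i\eta$ define

$$
r_j=\min\Big\{1,\ \frac{\|(1-B_j)\chi_{\Lambda^c}\psi\|^2}{\|\chi_{\Lambda^c}\psi\|^2}\Big\},
$$

with $r_j=1$ if the denominator vanishes. These numbers do not depend on $w_0$, and $\sqrt{r_1}+\sqrt{r_2}\ge1$. By (9) and the triangle inequality,

$$
\begin{aligned}
r_j\|\Psi\|^2&\le\|(1-B_j)\chi_{\Lambda^c}\Psi\|^2+\|\chi_\Lambda\Psi\|^2\\
&\le4\|(\Pi_1-B)\Psi\|^2+C_B\|(1-\Pi_j)\Psi\|^2+C_B\|\chi_\Lambda\Pi_j\Psi\|^2 .
\end{aligned}
$$

We multiply by $\frac\eta\pi\|\Pi_j\Psi\|^2/\|\Psi\|^2$ and integrate over energy and disorder. The first term is controlled by (10). The last tends to zero by Wiener's theorem.

The middle term is bounded by a constant times the minimum of the Poisson integrals of $\mu_j$ and $\mu-\mu_j$. These measures are mutually singular by Lemma 2, so the integral of the minimum tends to zero. Writing $n_j^\eta$ for the Poisson integral of $n_j$, we obtain

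$$
\limsup_{\eta\downarrow0}\ \mathbb E\int r_j\,n_j^\eta\,dE\le\frac4{\epsilon_-}\|\Pi_1-B\|_2^2 .
$$

Choose local operators $B^{(l)}$, finite sets $\Lambda_l$ and numbers $\eta_l\downarrow0$ for which these integrals are summable over $l$. We take $\Lambda_l\supset\{|y|\le l\}$ so large that $B^{(l)}\chi_{\Lambda_l^c}$ is independent of all $w_y$ with $|y|\le l$. Since $n_j^\eta\to n_j$ almost everywhere, for almost every $E$ we have

$$
r_{j,l}\to0\quad\text{almost surely on }\{n_j(E)>0\}. \tag{13}
$$

*Step 2: one site cannot change the selection.* Fix such an $E$ at which $f_0(E)$ has a density, and put $z_l=E+i\eta_l$. Let $\Omega_j$ be the largest event, up to null sets, on which $r_{j,l}\to0$ in probability. The events $\Omega_1$ and $\Omega_2$ are disjoint and do not depend on $w_0$. We claim that they do not depend on any other $w_y$ either.

Fix $y\ne0$ and all data except $w_y$. By the rank-one resolvent formula, $G^{(0)}(z_l)q$ is a nonzero scalar multiple of a vector that is affine in $f_y(z_l)$. For $l\ge|y|$, the vector $\chi_{\Lambda_l^c}\psi(z_l)$ is therefore a nonzero multiple of

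$$
\alpha_l+f_y(z_l)\beta_l ,
$$

where $\alpha_l,\beta_l$ are supported outside $\Lambda_l$ and do not depend on $w_y$. If both vanish, then $r_{j,l}=1$ for all $w_y$. Otherwise we normalize them by $\|\alpha_l\|^2+\|\beta_l\|^2=1$.

Any subsequence has a further subsequence along which $r_{j,l}\to0$ almost surely on $\Omega_j$. Consider a fiber in the variable $w_y$ on which $\Omega_j$ has positive probability. It contains two points with different values of $f_y(E)$ at which $r_{j,l}\to0$. Solving two linear equations gives

$$
(1-B_j^{(l)})\alpha_l\to0,\qquad(1-B_j^{(l)})\beta_l\to0 .
$$

On the other hand, $\|\alpha_l+f_y(z_l)\beta_l\|^{-1}$ is tight as a random function of $w_y$. Indeed, along any subsequence on which the Gram matrices of $(\alpha_l,\beta_l)$ converge, the squared norm tends to a nonzero polynomial in $f_y(E)$. This polynomial almost surely does not vanish.

Hence $r_{j,l}\to0$ in probability on the whole fiber. The initial subsequence was arbitrary, so the full sequence tends to zero in probability on the union of these fibers. By maximality this union is $\Omega_j$, which proves the claim.

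*Step 3: conclusion.* Kolmogorov's zero–one law shows that each $\Omega_j$ has probability zero or one. They are disjoint, so (13) gives $\mathbb En_1(E)\,\mathbb En_2(E)=0$.

With $U=I\cap\{\mathbb En_1>0\}$ we obtain $\Pi_1\phi_0=1_U(\mathbf H)\phi_0$ almost surely. By covariance the same holds for every $\phi_x$. Joint cyclicity gives $\Pi_1=1_U(\mathbf H)$. ∎

## V. Rescaling of the frequency

Part (b) of Theorem 1 follows from (7). We now prove part (a).

For any self-adjoint $K$ we have

$$
\|(K-\eta a)^{-1}\xi\|\le C_a\|(K-i\eta)^{-1}\xi\|, \tag{14}
$$

with $C_a$ locally bounded for nonreal $a$. Together with (W), this shows that $\eta$ times the integrand of (4) is uniformly bounded. It therefore suffices to integrate over $I_M=I\cap\{\theta\le M\}$. We abbreviate

$$
z=E+\eta a,\qquad\zeta=\eta a\theta(E),\qquad|||\Xi|||^2=\eta\int_{I_M}\mathbb E\|\Xi\|^2dE .
$$

Constants may depend on $a$ and $M$. In particular $|||\Psi(z)|||\le C$.

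We first lift the frozen field to the resonances by setting $\Psi^0=L(E)\mathcal G_E(\zeta)\delta_0$. The dwell factors $\tau_x(E)$ need not be bounded or even integrable, so the following estimate is needed.

**Lemma 4.** *We have $|||\Psi^0|||\le C$, uniformly in $\eta$.*

*Proof.* Translation invariance and (14) give

$$
\mathbb E\|\Psi^0\|^2=\mathbb E\,\tau_0(E)\sum_x|\mathcal G_E(\zeta)_{0x}|^2\le C\,\mathbb E\,\tau_0(E)\sum_x|\mathcal G_E(i\eta)_{0x}|^2 .
$$

For $z'=E+i\delta$ put $\hat R=(\mathbf H-i\eta P-z')^{-1}$. Then $\operatorname{Im}\hat R\ge\eta\hat RJJ^*\hat R^*$. By (2), $\hat RJ=L(z')(H_0-f(z')-i\eta)^{-1}$. Hence

$$
\eta\,\tau_0(z')\sum_x\big|(H_0-f(z')-i\eta)^{-1}_{0x}\big|^2\le\operatorname{Im}\operatorname{tr}\hat R_{00}.
$$

The function $z'\mapsto\operatorname{tr}\hat R_{00}$ is Herglotz and bounded by $(1+m)/\delta$. The integral of the right side over $E$ is thus at most $\pi(1+m)$.

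As $\delta\downarrow0$, the inverse on the left converges strongly to $\mathcal G_E(i\eta)$, because it is uniformly bounded and finitely supported vectors form a core. Fatou's lemma completes the proof. ∎

Let $\mathbf M=\mathbf H-E-\zeta P$. By (2), $\mathbf M\Psi^0=\phi_0$. With $p=1_I/\theta$ we can also write

$$
\mathbf M=(\mathbf H-z)-\zeta(P-p(E)). \tag{15}
$$

The last term has the same order as $\operatorname{Im}z$. We remove it with a corrector. Put

$$
A=(P-p(\mathbf H))1_I(\mathbf H),\qquad X=-i\int_0^T(1-t/T)A(t)\,dt .
$$

By (12), $\|A_T\|_2\to0$ as $T\to\infty$. The bounded operator $X$ preserves the domain of $\mathbf H$, and integration by parts gives $[\mathbf H,X]=A-A_T$. With $\Psi=\Psi(z)$, it follows that

$$
\begin{aligned}
e&:=(P-p(E))\Psi-(\mathbf H-z)X\Psi\\
&=A_T\Psi-X\phi_0+P(1-1_I(\mathbf H))\Psi+(p(\mathbf H)-p(E))\Psi .
\end{aligned}
$$

At fixed $T$ we have $|||X\phi_0|||=O(\sqrt\eta)$. The last two terms tend to zero in $|||\cdot|||$ by (11) and (14). So (10) gives

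$$
\limsup_{\eta\downarrow0}|||e|||\le C\|A_T\|_2 .
$$

Set $W=\Psi+\zeta X\Psi-\Psi^0$. From (15),

$$
\mathbf MW=-\zeta e',\qquad e'=e+\zeta(P-p(E))X\Psi .
$$

We take the imaginary part of $\langle W,\mathbf MW\rangle$ and find

$$
\|J^*W\|^2\le\frac{|a|}{\operatorname{Im}a}\,\|W\|\,\|e'\| . \tag{16}
$$

At fixed $T$, $|||\zeta X\Psi|||\to0$. By Lemma 4, $\limsup|||W|||$ is therefore bounded independently of $T$. The Schwarz inequality now gives $\limsup|||J^*W|||^2\le C\|A_T\|_2$. Finally,

$$
J^*W=G(z)\delta_0-\mathcal G_E(\zeta)\delta_0+\zeta J^*X\Psi .
$$

Letting first $\eta\downarrow0$ and then $T\to\infty$ proves (4). ∎

## VI. Diffusion constant of the infinite sample

We prove Theorem 2 in four steps.

*Step 1: each of (F) and (R) implies the standing assumptions of Secs. III–V.*

In (R), positivity of $\rho$ is assumed. The limiting law of $x/\sqrt t$ has no atom, so the mean intensity at the origin tends to zero. Wiener's theorem and covariance then exclude eigenvalues in $I$. The same argument applies to $e^{-it\sqrt{\mathbf H}}$.

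Now assume (F). A centered Gaussian average of $\Phi_E(\eta,\sqrt\eta k)$ over $k$ is at least the term $x=0$. Letting the variance tend to infinity after $\eta\downarrow0$ shows that the limit in (6) is zero. By Lemma 1 there are no eigenvalues in $I$.

To see that $\rho>0$, let $Z=I\cap\{\rho_0=0\}$ and take $z=E+i\eta$, $\zeta=i\eta$. Lemma 4 holds for this $\zeta$, with integration over $Z$ and the same proof. We have $\mathbf M(\Psi-\Psi^0)=i\eta(1-P)\Psi$. As in (16),

$$
\|G(z)\delta_0-\mathcal G_E(i\eta)\delta_0\|^2\le C\|\Psi-\Psi^0\|\,\|\Psi\| .
$$

Since $\eta\int_Z\mathbb E\|\Psi\|^2dE\to\pi\int_Z\rho_0\,dE=0$, it follows that $\int_Z\Phi_E(\eta,0)\,dE\to0$. As $\nu>0$, the set $Z$ is null.

Both sides of (F) and (R) change little when $I$ is replaced by $I_M$ with $M$ large, uniformly in $\eta$ and $t$. We may therefore assume that $\theta$ is bounded on $I$.

*Step 2: comparison of the intensities.*

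Define $(A^k)_{xy}=e^{ik\cdot(x-y)}A_{xy}$. For $A\in\mathcal M$ we have $\|A^k-A\|_2\to0$ as $k\to0$. Also $\|\mathbf H^k-\mathbf H\|\le C|k|$. Put

$$
S_{A,B}(t,k)=\mathcal T\big(Ae^{it\mathbf H}Be^{-it\mathbf H^k}\big),\qquad\langle S\rangle_\eta=2\eta\int_0^\infty e^{-2\eta t}S\,dt .
$$

Then $|S_{A,B}|\le\|A\|_2\|B\|_2$. Cyclicity of the trace gives, uniformly in $t$,

$$
\begin{aligned}
S_{A,B}(t+s,k)&=S_{A,B(s)}(t,k)+O(|sk|)\\
&=S_{A(-s),B}(t,k)+O(|sk|).
\end{aligned}
$$

We average over $s\in[0,T]$ and let $T\to\infty$ last. For $B=1$ this gives

$$
\sup_t|S_{A,1}(t,k)-S_{\bar A,1}(t,k)|\to0\qquad(k\to0). \tag{17}
$$

A time shift by $s$ changes $\langle S\rangle_\eta$ by $O(\eta s)$. For general $B$ we thus get

$$
\langle S_{A,B}\rangle_\eta=\langle S_{\bar A\bar B,1}\rangle_\eta+o(1)\qquad(\eta,k\to0).
$$

Let $g$ be real, bounded and supported in $I$, and write $S_g=S_{g(\mathbf H),1}$. We choose $A=P\,(g\theta^2)(\mathbf H)$ and $B=P$. By (12), $\bar A\bar B=g(\mathbf H)$. Plancherel's theorem and (11) give

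$$
\langle S_g\rangle_\eta=\int g\theta^2\,\frac\eta\pi\sum_xe^{ik\cdot x}\,\mathbb E|G_{x0}(E+i\eta)|^2\,dE+o(1). \tag{18}
$$

Theorem 1 and the Schwarz inequality turn this into

$$
\langle S_g\rangle_\eta=\int g(E)\,\theta(E)\,\Phi_E(\eta\theta(E),k)\,dE+o(1). \tag{19}
$$

Here $\eta$ and $k$ may tend to zero at any relative rate.

*Step 3: change of scale.*

By (W) and the resolvent identity, $\Phi_E(\eta,k)$ is uniformly bounded and uniformly Lipschitz in $\log\eta$. Let $\vartheta(E)$ be measurable and bounded above and away from zero. Then (F) implies, weakly in $E$,

$$
\Phi_E(\eta\vartheta(E),\sqrt\eta\,k)\rightharpoonup\frac{\nu(E)}{1+k\cdot D_0(E)k/(2\vartheta(E))}.
$$

For constant $\vartheta$ this follows by rescaling $k$. It extends to simple functions, and then to all such $\vartheta$ by the Lipschitz bound.

We take $\vartheta=\theta$ in (19). At $k=0$ the left side is $\int g\rho\,dE$, so $\nu=\rho_0$. For general $k$ we find, with $D=D_0/\theta$,

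$$
\lim_{\eta\downarrow0}\langle S_g(\cdot,\sqrt\eta\,k)\rangle_\eta=\int\frac{g\rho\,dE}{1+\frac12k\cdot Dk}. \tag{20}
$$

Conversely, suppose that (20) holds for all $g$ and $k$. Then (19) gives the weak limit of $\Phi_E(\eta\theta(E),\sqrt\eta k)$. Applying the same change of scale to this function, with $\vartheta=1/\theta$, gives (F) with $\nu=\rho_0$ and $D_0=\theta D$. So (F) is equivalent to (20).

*Step 4: removal of the time average.*

The formula

$$
m_k(dE,dE')=\mathcal T\big(1_{dE}(\mathbf H)1_{dE'}(\mathbf H^k)\big)
$$

defines a positive measure. It is the joint spectral measure of a left and a right multiplication on $L^2(\mathcal M,\mathcal T)$. We have

$$
S_g(t,k)=\int g(E)e^{it(E-E')}dm_k .
$$

Let $m^U_t$ be the distribution of $\omega=t(E-E')$ under $m_{k/\sqrt t}$ restricted to $E\in U$. Its mass is $\int_U\rho\,dE$. With $2\eta=\lambda/t$, equation (20) states that

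$$
\int\frac{m_t^U(d\omega)}{\lambda-i\omega}\longrightarrow\int_U\frac{\rho\,dE}{\lambda+k\cdot Dk}\qquad\text{for all }\lambda>0. \tag{21}
$$

The right side is the Stieltjes transform of a mixture of centered Cauchy laws of widths $k\cdot D(E)k$. This mixture has the same mass as $m_t^U$. Hence $m_t^U$ converges weakly to it, and

$$
S_g(t,k/\sqrt t)\to\int g\rho\,e^{-k\cdot Dk}\,dE. \tag{22}
$$

Conversely, (22) implies (20) by dominated convergence.

Let $C_\varphi$ be the direct sum of $\varphi\varphi^*$ over all sites. Since $\|1_U(\mathbf H)^k-1_U(\mathbf H)\|_2\to0$ as $k\to0$, the left side of (R) equals

$$
S_{A,1}(t,k/\sqrt t)+o(1),\qquad A=1_U(\mathbf H)C_\varphi1_U(\mathbf H).
$$

By Proposition 3, $\bar A=g(\mathbf H)$ with $g\rho\,dE=1_U\,\mathbb E\mu_\varphi(dE)$. Thus (17) and (22) imply (R). Summing (R) over a basis of $\mathbb C^{1+m}$ gives back (22). This proves the equivalence of (F) and (R), together with (5).

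It remains to treat $e^{-it\sqrt{\mathbf H}}$. The analogue of (17) holds, because $\|\sqrt{\mathbf H^k}-\sqrt{\mathbf H}\|\le C|k|^{1/2}$ and $\sqrt{\mathbf H}$ has the same commutant as $\mathbf H$.

As above, diffusion for either evolution is equivalent to convergence to a Cauchy mixture for every $U$. The relevant variable is $t(E-E')$ in one case and $t(\sqrt E-\sqrt{E'})$ in the other. Convergence for every $U$ gives joint convergence with $E$, and in either case $E-E'\to0$ in measure. The two variables have ratio $\sqrt E+\sqrt{E'}\to2\sqrt E$. The Cauchy widths therefore differ by the factor $2\sqrt E$. ∎

## VII. Examples

**Stored energy.** At $k=0$, equation (18) shows that $\frac\eta\pi\mathbb E\sum_x|G_{x0}|^2$ tends weakly to $\rho_0/\theta$. The Ward identity shows that $\frac\eta\pi\mathbb E\sum_x\tau_x(z)|G_{x0}|^2$ tends to $\rho_0$. So, where there are no eigenvalues, $\theta$ is the ratio of total intensity to field intensity, as in the picture of Ref. [1].

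In particular, if the resonance energies stay a fixed distance from $\mathcal I$, then $\theta(E)$ lies between the essential infimum and supremum of $f_0'(E)$. For a dielectric with $m=0$, the definitions give

$$
\theta(E)=\frac{\mathbb E[\epsilon_0\operatorname{Im}G_{00}(E+i0)]}{\mathbb E\operatorname{Im}G_{00}(E+i0)},
$$

where the limit is taken after the average.

**An explicit resonance dip.** Let $\epsilon_x=1$, $v_x=(v,\dots,v)$ with $v\neq0$, and let $V_x$ be centered Cauchy of width $\gamma$. Let $H_x^{\rm res}$ be diagonal, with Cauchy entries of center $E_1$ and width $\Gamma$. All these variables are independent. Put

$$
F(z)=z+i\gamma+\frac{mv^2}{E_1-i\Gamma-z},\qquad g_0(z)=\langle\delta_0,(H_0-z)^{-1}\delta_0\rangle .
$$

The frozen model is Lloyd's model [17] with width $\operatorname{Im}F(E)$ at energy $\operatorname{Re}F(E)$. Averaging $R(z)$ by residues replaces $V_x$ by $-i\gamma$ and each resonance energy by $E_1-i\Gamma$. Wherever the frozen models diffuse, Theorem 2 thus gives $D=D_0/\theta$ with

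$$
\theta(E)=\frac1{\operatorname{Im}g_0(F(E))}\left(\operatorname{Im}\big[F'(E)g_0(F(E))\big]+\frac{m\Gamma}{(E-E_1)^2+\Gamma^2}\right).
$$

This is exact for all $m,v,\gamma,\Gamma$. As $v\to0$, the bracket reduces to the host density plus a Lorentzian of weight $m$, each multiplied by $\pi$. That is the form found in Ref. [4], although the width here comes from the spread of the resonance energies.

**Classical waves in three dimensions.** Proposition 1 of Gao [10], with the positivity of the level density stated there, asserts the following.

> **(G)** There are $e_2,\lambda_0>0$ with this property. Let $0<\lambda<\lambda_0$ and $e_2/2<e<e_2$, and let the $V_x$ be independent and uniform on $[-\lambda,\lambda]$. For $-\Delta+V-e$ on $\mathbb Z^3$, the function $\Phi(\eta,\sqrt\eta k)$ converges for every $k$ to $\nu/(1+\frac12D_{\rm A}|k|^2)$, with $\nu>0$ and $D_{\rm A}=D_{\rm A}(\lambda,e)>0$.

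Its author describes the proof as awaiting independent verification. We use (G) only as a hypothesis of the next statement.

**Corollary 5.** *Assume (G), let $H_0=-\Delta$ on $\mathbb Z^3$, and fix $0<\delta<1$.*

*(a) Let $\epsilon_x$ be uniform on $[1-\delta,1+\delta]$, with $\delta<\lambda_0/e_2$. Then the waves $\epsilon_x\ddot u_x=(\Delta u)_x$ diffuse in the sense of (R) for $\omega^2$ in any compact subset of $(e_2/2,e_2)$. Their diffusion constant is $D_{\rm A}(\delta\omega^2,\omega^2)/(2\omega\theta(\omega^2))$.*

*(b) Consider the resonant dielectric $\epsilon_x(\omega)=1+\sigma_x/(E_1-\omega^2)$, where $e_2/2<E_1<e_2$ and $\sigma_x/\sigma$ is uniform on $[1-\delta,1+\delta]$. For every sufficiently small fixed $\sigma>0$, waves diffuse in compact subsets of the band $\sigma^{2/3}<E_1-\omega^2<2\sigma^{2/3}$. Their diffusion constant is $D_0/(2\omega\theta)$, and $\theta\ge\frac14(1-\delta)E_1\sigma^{-1/3}$.*

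*Proof.* In (a), $K_E$ is the operator of (G) with $\lambda=\delta E$ and $e=E$.

The medium in (b) is (1) with $\epsilon_x=1$, $m=1$, $V_x=\sigma_x$, $v_x^2=\sigma_xE_1$ and $H_x^{\rm res}=E_1$. Here $\mathbf H\ge0$, and

$$
\lambda=\frac{\delta\sigma E}{E_1-E},\qquad e=E+\frac{\sigma E}{E_1-E}.
$$

These parameters lie in the range of (G) for small $\sigma$.

In both cases (W) and (N) hold, and dominated convergence gives (F). Theorem 2 applies. The bound on $\theta$ follows from $f_0'(E)=1+\sigma_0E_1/(E_1-E)^2$. ∎

## VIII. Conclusions

Under (W) and (N), and wherever there are no localized states, the delay caused by the resonances enters the long-time limit through the single function $\rho/\rho_0$. The product $\rho D$ is a property of the static disorder at the energy considered. The link between diffusion constant and level density proposed in Refs. [4,5] is thus exact in this model, with no saddle point and no restriction on the concentration.

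Equation (19) does not assume diffusion. It compares the time-averaged intensities on every large scale, and so applies also to anomalous spreading on the continuous spectrum.

The comparison must be made with the frozen medium, not with the medium from which the resonances have been removed. Resonances also change the static disorder, and Theorem 2 separates that effect from the delay. It shows that the delay can make diffusion very slow but cannot stop it. Under the conditions of Theorem 1(b), failure of the rescaling characterizes the presence of localized states.

Our results concern scalar lattice waves in the infinite sample, after integration over energy. They do not cover finite wires with leads, vector waves, or purely discrete disorder. The existence of a diffusive phase in the frozen Anderson model is a separate problem. By Theorem 2, any solution of it in the form (F) carries over to resonant media and to classical waves.
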